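\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[sort&compress, numbers]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newenvironment{myproof}[1][]{\par\addvspace{\topsep}\noindent\textbf{Proof #1.}\ \ignorespaces}{\hfill$\blacksquare$\par\addvspace{\topsep}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{Stable Density Ridges with Ends: Consistency and Optimal Rates for Subspace Constrained Mean Shift without Ridge Regularity}
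\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Subspace Constrained Mean Shift (SCMS) extracts a $k$-dimensional ridge from a sample in $\R^d$. Qiao (2026) identified its target, the stable ridge, and bounded the Hausdorff error of the algorithm for ``ridge-regular'' densities. That hypothesis forces the ridge to be a closed manifold, and on a convex planar domain it forces the ridge to be empty. We remove it. For every positive $C^4$ density with a nonempty stable ridge, we prove a total error bound which shows that SCMS from finitely many random starting points, followed by one pruning step, is consistent. The bound gives the known rate in $O(\log n)$ iterations as soon as the ridge is compact. Next, on semialgebraic domains, we show for an open and dense set of $C^s$ densities that SCMS needs no pruning and attains the rate $(\log n/n)^{(s-3)/(2s+d)}$ in polynomial time. This holds for all $d$ and $k$, with no eigengap assumption. Finally, we prove that this slower rate is unavoidable: on a nonempty open set of densities it is the minimax rate when $k\ge2$, and it is the minimax rate up to a logarithmic factor when $k=1$.
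\end{abstract}

\section{Introduction}
\label{sec:introduction}

Point clouds often gather along curves and surfaces, and density ridges describe such structures through the first two derivatives of the sampling density \citep{eberly}. They are usually computed by the Subspace Constrained Mean Shift (SCMS) algorithm of Ozertem and Erdogmus \cite{ozertem}. Rates and limit laws for kernel estimators of ridges were obtained in \cite{genovese,chen}, and linear convergence of SCMS was studied in \cite{zhang}. Recently, Qiao and Yao \cite{qiaoyao} showed that log-density ridges recover a closed manifold at the minimax rate in a regime of vanishing noise.

These results concern parts of a ridge along which the defining conditions hold with room to spare. A ridge can also come to an end, and at an end there is no such room. This paper analyzes SCMS on the whole ridge, ends included.

\subsection{The Stable Ridge and the Ridge-Regular Bound}

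Fix integers $1\le k<d$ and a compact set $\cD\subset\R^d$ with nonempty interior $\Omega$. For a smooth function $g$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\nabla^2g$. Where $\lambda_k>\lambda_{k+1}$, let $\Pi_g$ be the orthogonal projection onto the span of the last $d-k$ eigenvectors, and put $\xi_g=\Pi_g\nabla g$. With step size $\alpha$, SCMS iterates the map
\begin{equation}\label{eq:G}
G(x)=x+\alpha\,\xi_g(x),
\end{equation}
where $g$ is a kernel density estimator (KDE) $\hf$ or its logarithm.

Qiao and Polonik \cite{qiaopolonik} found that this iteration can miss part of the classical ridge $\{\xi_g=0,\ \lambda_{k+1}<0\}$. Qiao \cite{qiao} then introduced the \emph{stable ridge}
\begin{equation}\label{eq:ridge}
\cR(g)=\{x\in\Omega:\ \lambda_k(x)>\lambda_{k+1}(x),\ \xi_g(x)=0,\ \re\mu_{k+1}(x)<0\},
\end{equation}
where $\mu_1,\dots,\mu_d$ are the eigenvalues of the Jacobian $J_g$ of $\xi_g$, in decreasing order of real part. We have written out the conditions $x\in\Omega$ and $\lambda_k>\lambda_{k+1}$, which are automatic in \cite{qiao}.

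The main result of that paper \cite[Theorem 7]{qiao} concerns a $C^4$ density $f$ that is \emph{ridge-regular}. This hypothesis requires an eigengap on all of $\cD$ and negative definiteness of $J_f$ on the range of $\Pi_f$. It also requires every zero of $\xi_f$ in $\cD$ to be uniformly stable and to lie in $\Omega$. The algorithm is started from every point of a hypersurface surrounding $\cR(\hf)$. For a bandwidth $h\to0$ with $nh^{d+8}/\log n\to\infty$, the Hausdorff distance between the $m$-th iterates and $\cR(f)$ is then, with high probability,
\begin{equation}\label{eq:qiao}
O\Big(\rho^m+h^2+\sqrt{\log n/(nh^{d+4})}\Big)\qquad\text{for some }\rho<1.
\end{equation}
The statistical part is the error in estimating the Hessian. To our knowledge, \eqref{eq:qiao} is the best guarantee available for the stable ridge.

\subsection{Beyond Ridge Regularity: From Closed Ridges to Ridges with Ends}

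A stable ridge can end by leaving the domain, by running into a crossing $\lambda_k=\lambda_{k+1}$, or by losing stability. Ridge regularity excludes all three and makes $\cR(f)$ a compact manifold without boundary \cite[Lemma 1]{qiao}. The restriction is severe. If $\cD$ is a disc or a square in the plane, every ridge-regular density has an empty stable ridge (Appendix \ref{app:examples}).

We run \eqref{eq:G} from finitely many uniform random points and keep the runs that pass a convergence test. For densities with $s\ge4$ derivatives we prove the following.
\begin{enumerate}
\item \emph{Every density} (Theorem \ref{thm:every}). After the output is pruned by a stability check, a bound of the form \eqref{eq:qiao} holds with no geometric assumption, at the price of an approximation term that can be sent to zero. The algorithm is therefore consistent for every nonempty stable ridge. The extra term vanishes when $\cR(f)$ is compact, so compactness alone can replace ridge regularity.
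\item \emph{Generic densities} (Theorems \ref{thm:generic} and \ref{thm:rate}). Let $\cD$ be semialgebraic, for instance a ball or a box. For an open and dense set of densities, the unpruned algorithm has error $O((\log n/n)^{(s-3)/(2s+d)})$ after polynomially many steps. It never evaluates a third derivative, so the iteration itself selects the stable ridge.
\item \emph{Optimality} (Theorem \ref{thm:lower}). If the ridge loses stability at a point where $\nabla f\neq0$, then no estimator attains the Hessian rate uniformly near $f$. On a nonempty open set of densities, the rate in item 2 is minimax for $k\ge2$, and minimax up to its logarithm for $k=1$.
\end{enumerate}

Several ideas are borrowed. Describing generic ridges by transversality in a space of jets goes back to Damon \cite{damon} and Miller \cite{miller}, who determined the local structure of classical ridges. Genericity is used to obtain linear stability bounds for another geometric problem in \cite{arnal}. Our Theorem \ref{thm:generic} is a relative of Ioffe's semialgebraic Sard theorem \citep{ioffe}, and its key lemma is a form of Thom's condition for semialgebraic functions (see \cite{kurdyka}). Theorem \ref{thm:error} uses the standard descent argument of metric regularity theory \citep{ioffesurvey}. Proposition \ref{prop:avoid} adapts to nonsymmetric Jacobians the two-trajectory argument of Jin et al.\ \cite{jin} for escaping saddle points; see also \cite{lee}.

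\textbf{Paper Organization.} Section \ref{sec:assumptions} defines the margin of a ridge point and the class of ridge-transversal functions. Section \ref{sec:geometry} shows that this class is generic and that its ridges are Lipschitz stable. Section \ref{sec:algorithm} studies SCMS for a fixed function. Section \ref{sec:statistics} contains the total error bounds and the lower bound, and Section \ref{sec:original} transfers the upper bounds to the original algorithm. Section \ref{sec:discussion} lists what remains open. Examples are in Appendix \ref{app:examples} and proofs are in Appendix \ref{app:proofs}.

\section{Assumptions and the Ridge-Transversal Class}
\label{sec:assumptions}

Fix an integer $s\ge4$. Our only standing assumption on the density is the following. For $s=4$ it is Assumption (A1) of \cite{qiao}.

\begin{description}
\item[Assumption (A1).] The density $f$ is positive on $\cD$ and has bounded continuous partial derivatives of orders $0,\dots,s$ on $\R^d$.
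\end{description}

These densities carry the topology of the $C^s(\R^d)$ norm, and $\cB(f_0,\varepsilon)$ is the set of those within distance $\varepsilon$ of $f_0$. We fix a bounded open set $\cU\supset\cD$ on which the density under consideration is bounded away from zero, and write $\|g\|_\ell=\max_{|a|\le\ell}\sup_{\cU}|D^ag|$. All functions $g$ below are $C^4$ on $\cU$ with $\|g\|_4<\infty$.

Whether $x$ belongs to $\cR(g)$ depends only on the \emph{jet}
\[
z_g(x)=\big(x,\nabla g(x),\nabla^2g(x),\nabla^3g(x)\big).
\]
Jets lie in the Euclidean space of quadruples $z=(x,w,H,T)$, where $H$ is a symmetric matrix and $T$ is a symmetric trilinear form. Let $(\lambda_i,e_i)$ be ordered orthonormal eigenpairs of $H$, and let $\eta(z)=\lambda_k-\lambda_{k+1}$. If $\eta(z)>0$, put $V=[e_{k+1},\dots,e_d]$, $\Pi(z)=VV^\top$, $\xi(z)=\Pi(z)w$, and
\begin{equation}\label{eq:J}
J(z)a=\Pi(z)Ha+\sum_{i\le k<l}\frac{T[a,e_i,e_l]}{\lambda_l-\lambda_i}\big(\langle w,e_l\rangle e_i+\langle w,e_i\rangle e_l\big),\qquad a\in\R^d.
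\end{equation}
By the formula for the derivative of a spectral projection, $J(z_g(x))=J_g(x)$. The matrix $A(z)=V^\top J(z)V$ has entries
\begin{equation}\label{eq:A}
A_{ll'}(z)=\lambda_l\mathbf{1}\{l=l'\}+\sum_{i\le k}\frac{T[e_i,e_l,e_{l'}]\,\langle w,e_i\rangle}{\lambda_l-\lambda_i},\qquad l,l'>k.
\end{equation}
Define the \emph{contraction rate}
\[
\gamma(z)=-\max\{\re\mu:\ \mu\text{ is an eigenvalue of }A(z)\}.
\]
It is continuous on $\{\eta>0\}$, and it is unchanged if $V$ is replaced by any orthonormal basis of the same space. If $\xi(z)=0$, then $J=VV^\top J$ by \eqref{eq:J}, so the spectrum of $J$ consists of $k$ zeros and the spectrum of $A$. The last condition in \eqref{eq:ridge} is therefore equivalent to $\gamma>0$. A subscript $g$ denotes composition with $z_g$, as in $\gamma_g(x)=\gamma(z_g(x))$.

\begin{definition}
The \emph{margin} of a jet is $\sigma(z)=\min\{\dist(x,\Omega^c),\eta(z),\gamma(z)\}$ if $\eta(z)>0$, and zero otherwise. For $t>0$ let
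\[
\cS_t=\{z:\ \sigma(z)\ge t,\ \xi(z)=0\},\qquad \cS=\bigcup_{t>0}\cS_t,\qquad \cR^t(g)=z_g^{-1}(\cS_t).
\]
\end{definition}

The sets $\cS_t$ are closed, and the compact sets $\cR^t(g)$ increase to $\cR(g)=z_g^{-1}(\cS)$ as $t\downarrow0$. By \eqref{eq:A}, replacing $(w,H)$ by $(w-\xi(z),H-uI)$ makes $\xi$ vanish, preserves $\eta$, and raises $\gamma$ by $u$. Hence
\begin{equation}\label{eq:distS}
\dist(z,\cS)\le\|\xi(z)\|+\sqrt d\,\max\{0,-\gamma(z)\}\qquad\text{if }x\in\Omega\text{ and }\eta(z)>0.
\end{equation}

Let $\cN_t$ be the set of pairs $(z,\nu)$ such that $\|\nu\|=1$ and, for some $b>0$, $z$ is a nearest point of $\cS_t$ to $z+b\nu$. Let $\cN_0$ be the set of limits of sequences $(z_i,\nu_i)\in\cN_{t_i}$ with $t_i\downarrow0$.

\begin{definition}
A function $g$ is \emph{ridge-transversal} if $Dz_g(x)^\top\nu\ne0$ whenever $x\in\cD$ and $(z_g(x),\nu)\in\cN_0$.
\end{definition}

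\begin{remark}
The condition says that the jet map of $g$ is nowhere tangent to $\cS$ or to its edges. It puts no lower bound on the eigengap or on the contraction rate, and it allows unstable zeros of $\xi_g$.
\end{remark}

\textbf{Notation and Global Constants.} We write $d(E|F)=\sup_{x\in E}\dist(x,F)$ and $d_H(E,F)=\max\{d(E|F),d(F|E)\}$, with $d(\emptyset|F)=0$ and $\dist(x,\emptyset)=\infty$. Closed balls are denoted by $B_r(x)$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. The constant $C$ may change from line to line. The algorithm has a threshold $t>0$ and a step size $\alpha$, and throughout
\begin{equation}\label{eq:constants}
0<\alpha\le t^4,\qquad \rho=1-\frac{\alpha t}{4},\qquad \tau=t^{3d}.
\end{equation}

\section{Geometry of the Stable Ridge near Its Ends}
\label{sec:geometry}

The cost of ignoring ridge points of small margin is measured by
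\[
\omega_g(t)=d\big(\cR(g)\,|\,\cR^t(g)\big).
\]

\begin{lemma}\label{lem:modulus}
For every $g$, $\omega_g(t)\to0$ as $t\downarrow0$. Moreover, $\omega_g(t)=0$ for all small $t$ if and only if $\cR(g)$ is compact.
\end{lemma}

This is enough for consistency. For rates we use transversality, and we first show that it is the typical case.

\begin{theorem}\label{thm:generic}
Suppose $\cD$ is semialgebraic. Among the densities satisfying (A1), the ridge-transversal ones form an open and dense set.
\end{theorem}

Under transversality, a point whose jet is nearly stable lies near a stable ridge point. The constant in this statement does not deteriorate at the ends of the ridge, although $J_g$ may be unbounded there and $\gamma_g$ may tend to zero.

\begin{theorem}\label{thm:error}
Suppose $\cD$ is semialgebraic. There is $\theta\in(0,1]$, depending only on $d$, $k$ and $\cD$, with the following property. For every ridge-transversal $f_0$ there are $\varsigma,C>0$ such that
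\begin{equation}\label{eq:error}
\dist\big(x,\cR^t(g)\big)\le C\big\{\dist(z_g(x),\cS)+t^\theta\big\}
\end{equation}
whenever $\|g-f_0\|_4\le\varsigma$, $0<t\le\varsigma$, $x\in\cD$ and $\dist(z_g(x),\cS)\le\varsigma$. For such $g$ and $x$,
\begin{equation}\label{eq:error0}
\dist(x,\cR(g))\le C\dist(z_g(x),\cS).
\end{equation}
In particular, $d_H(\cR(g),\cR(g'))\le C\|g-g'\|_3$ for all $g,g'$ in a $\|\cdot\|_4$-neighborhood of $f_0$.
\end{theorem}

\section{Stability and Convergence of SCMS from Random Starting Points}
\label{sec:algorithm}

Draw $N$ independent starting points uniformly from $\cD$. From each starting point $x_0$, compute $x_j=G^j(x_0)$ for $j\le m$. The run is \emph{accepted} if
\begin{equation}\label{eq:accept}
\dist(x_j,\Omega^c)\ge t,\qquad \eta_g(x_j)\ge t,\qquad \|\xi_g(x_j)\|\le\rho^j/t\qquad\text{for }j=0,\dots,m,
\end{equation}
and it is abandoned at the first violation. The \emph{plain output} and the \emph{pruned output} are
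\[
\cX_m(g)=\{\text{last points $x_m$ of accepted runs}\},\qquad \cX_m^+(g)=\{x\in\cX_m(g):\ \gamma_g(x)\ge t\}.
\]
The plain output uses only the gradient and Hessian of $g$. Pruning uses third derivatives, as does the initialization in \cite{qiao}.

In this section $g$ is any function with $\|g\|_4\le L$. The statements hold for $t\le t_0$, where $t_0$ and $C$ depend only on $d$, $L$ and $\cD$. We begin with local convergence. Since $A_g$ need not be negative definite, $\|\xi_g\|$ may grow along a run before it decays.

\begin{lemma}\label{lem:local}
Suppose $\sigma_g(x_0)\ge t/2$ and $\|\xi_g(x_0)\|\le\tau^2$. Then $x_j$ converges to a point $\Phi(x_0)\in\cR(g)$. The iterates and their limit have margin at least $\sigma_g(x_0)-t/8$, and
\[
\max\big\{\|\xi_g(x_j)\|,\ \|x_j-\Phi(x_0)\|\big\}\le t^4\tau^{-1}\rho^j\,\|\xi_g(x_0)\|\qquad\text{for all }j\ge0.
\]
\end{lemma}

The next result is a quantitative substitute for the surjectivity theorems of \cite{qiao}. For fixed $t$, it reaches resolution $\delta$ with $O(\delta^{-k}\log(1/\delta))$ starting points. This is optimal up to the logarithm, because a $\delta$-net of a $k$-dimensional manifold has at least of order $\delta^{-k}$ points.

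\begin{proposition}\label{prop:cover}
Let $0<\delta\le1$. With probability at least $1-C\delta^{-d}\exp(-N\tau^{4d}\delta^k)$,
\[
d\big(\cR^{2t}(g)\,|\,\cX_m^+(g)\big)\le\rho^m+2\delta.
\]
\end{proposition}

In the other direction, accepted runs rarely finish near unstable zeros.

\begin{proposition}\label{prop:avoid}
With probability at least $1-N\exp(t^{-3})\rho^m$, every $x\in\cX_m(g)$ satisfies $\gamma_g(x)>-t$.
\end{proposition}

\section{Statistical Consistency and Optimality of the Empirical Algorithm}
\label{sec:statistics}

Let $X_1,\dots,X_n$ be independent with density $f$, and independent of the starting points. Put
\[
\hf(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad r_\ell(n)=h^{s-\ell}+\sqrt{\frac{\log n}{nh^{d+2\ell}}}.
\]

\subsection{Assumptions for Statistical Estimation}

\begin{description}
\item[Assumption (B1).] The kernel $K$ is $C^5$, and its partial derivatives of orders $0,\dots,5$ are bounded and integrable. Also $\int K=1$, $\int\|u\|^s|K(u)|\,du<\infty$, and the moments of $K$ of degrees $1,\dots,s-3$ vanish.
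\item[Assumption (B2).] $h\to0$, and $nh^{d+8}\ge\Lambda\log n$ for a constant $\Lambda\ge1$ and all large $n$.
\end{description}

The Gaussian kernel satisfies (B1) for $s=4$. Assumption (B2) is weaker than the bandwidth condition for \eqref{eq:qiao}, and it admits the choice
\begin{equation}\label{eq:h}
h=(\Lambda\log n/n)^{1/(2s+d)},\qquad\text{for which}\quad r_\ell(n)\asymp(\log n/n)^{(s-\ell)/(2s+d)}.
\end{equation}
The following bounds are standard; see \cite{gine}.

\begin{lemma}\label{lem:kde}
Assume (A1), (B1) and (B2), and let $c>0$. For large $n$, with probability at least $1-n^{-c}/3$,
\[
\|\hf-\mathbb{E}\hf\|_4\le C\Lambda^{-1/2}\qquad\text{and}\qquad\|\hf-f\|_\ell\le Cr_\ell(n),\quad\ell=2,3,4.
\]
The constant $C$ and the threshold for $n$ depend on $f$ only through $\cU$ and a bound on its $C^s$ norm, and $C$ does not depend on $\Lambda$.
\end{lemma}

\subsection{The Total Error for an Arbitrary Density}

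Our first main theorem makes no assumption on the shape of the ridge or of the domain.

\begin{theorem}\label{thm:every}
Assume (A1), (B1) and (B2), let $\cR(f)\neq\emptyset$, and let $c>0$. There are $C,t_0>0$ such that the following holds for all large $n$. Let $t\le t_0$ and $1/n\le\delta\le1$, and suppose that
\begin{equation}\label{eq:N}
N\ge C\tau^{-4d}\delta^{-k}\log n
\end{equation}
and $\rho^m+Cr_3(n)\le\tau^3$. Then, with probability at least $1-n^{-c}$,
\begin{equation}\label{eq:total}
d_H\big(\cX_m^+(\hf),\cR(f)\big)\le\frac{\rho^m+Cr_2(n)}{\tau}+2\delta+\omega_f(3t).
\end{equation}
\end{theorem}

For fixed $t$ and $s=4$, the first term has the order \eqref{eq:qiao}. The second accounts for using finitely many starting points, and the third for the ends of the ridge. The proof uses (B1) only through the bounds on $\|\hf-f\|_\ell$, so by \cite[Lemma 5]{qiao} it also covers the kernels and bandwidths of that paper.

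\begin{corollary}\label{cor:every}
In the setting of Theorem \ref{thm:every}, choose $h$ by \eqref{eq:h}.
\begin{enumerate}
\item[(a)] Take $t=1/\log n$, $\alpha=t^4$, $m=\lceil(\log n)^6\rceil$ and $N=n$. Then $d_H(\cX_m^+(\hf),\cR(f))\to0$ almost surely.
\item[(b)] Suppose $\cR(f)$ is compact, and fix a small $t$ and any $\alpha\le t^4$. For suitable $m=O(\log n)$ and $N=O(r_2(n)^{-k}\log n)$, with probability at least $1-n^{-c}$,
\[
d_H\big(\cX_m^+(\hf),\cR(f)\big)=O\big((\log n/n)^{(s-2)/(2s+d)}\big).
\]
If $f$ is ridge-regular, the same holds for the plain output $\cX_m(\hf)$.
\end{enumerate}
\end{corollary}

\subsection{The Total Error for a Generic Density}

The factor $1/\tau$ in \eqref{eq:total} grows as the algorithm is tuned to approach the ends. Our second main theorem removes this factor, and the pruning step, for the generic class of Theorem \ref{thm:generic}.

\begin{theorem}\label{thm:rate}
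Suppose $\cD$ is semialgebraic, $f_0$ satisfies (A1) and is ridge-transversal, (B1) holds, and $c>0$. There are $\varepsilon,\Lambda,C,t_0>0$ such that, under (B2) with this $\Lambda$, the following holds for all large $n$ and all $f\in\cB(f_0,\varepsilon)$. Let $t\le t_0$ and $1/n\le\delta\le1$, let $N$ satisfy \eqref{eq:N}, and let
\begin{equation}\label{eq:m}
m\ge\frac{4}{\alpha t}\big\{t^{-3}+\log(3Nn^c)\big\}.
\end{equation}
Then, with probability at least $1-n^{-c}$,
\begin{equation}\label{eq:rate}
d_H\big(\cX_m(\hf),\cR(f)\big)\le C\big\{r_3(n)+t^\theta+\delta\big\}.
\end{equation}
If $\eta_{f_0}$ and $\gamma_{f_0}$ are bounded away from zero on $\cR(f_0)$, then $r_3(n)$ may be replaced by $r_2(n)$.
\end{theorem}

\begin{remark}\label{rem:tuning}
Choose $h$ by \eqref{eq:h}, put $\delta=t^\theta=r_3(n)$ and $\alpha=t^4$, and take the least admissible $N$ and $m$. Both are polynomial in $n$, and \eqref{eq:rate} becomes
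\begin{equation}\label{eq:upper}
d_H\big(\cX_m(\hf),\cR(f)\big)=O\big((\log n/n)^{(s-3)/(2s+d)}\big).
\end{equation}
In the last case of the theorem, $\delta=t^\theta=r_2(n)$ gives the Hessian rate. That case allows the ridge to cross the boundary of $\cD$.
\end{remark}

\subsection{A Matching Lower Bound}

The rate \eqref{eq:upper} is that of estimating third derivatives. The loss relative to \eqref{eq:qiao} is shared by all estimators. Call $x$ a \emph{turning point} of $f_0$ if
\[
x\in\overline{\cR(f_0)},\qquad\eta_{f_0}(x)>0,\qquad\gamma_{f_0}(x)=0,\qquad\nabla f_0(x)\ne0.
\]

\begin{theorem}\label{thm:lower}
Let $f_0$ satisfy (A1) and have a turning point, and put $\psi_n=n^{-(s-3)/(2s+d)}$. For every $\varepsilon>0$ there is $c_1>0$ such that, for large $n$,
\[
\inf_{\widehat\cR}\ \sup_{f\in\cB(f_0,\varepsilon)}\mathbb{P}_f\big\{d_H(\widehat\cR,\cR(f))\ge c_1\psi_n\big\}\ge\frac14,
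\]
where the infimum is over all possibly randomized estimators. If the set of turning points contains an arc, the same holds with $\psi_n=(\log n/n)^{(s-3)/(2s+d)}$.
\end{theorem}

\begin{remark}
For every $d$ and $k$, Appendix \ref{app:turning} gives a nonempty open set of densities with a turning point, and with an arc of them if $k\ge2$. Intersect this set with the class of Theorem \ref{thm:generic}. On the resulting nonempty open set, \eqref{eq:upper} is the local minimax rate if $k\ge2$. If $k=1$, the two bounds differ by the factor $(\log n)^{(s-3)/(2s+d)}$.
\end{remark}

\begin{remark}
Let $f_0$ be as in Theorem \ref{thm:rate}, with nondegenerate critical points in $\cD$ and with $\eta_{f_0}$ bounded away from zero on $\cR(f_0)$. If $\gamma_{f_0}$ is not bounded away from zero there, it vanishes somewhere on $\overline{\cR(f_0)}$. That point is a turning point, since at a critical point \eqref{eq:A} gives $\gamma_{f_0}=-\lambda_{k+1}\neq0$. Thus the Hessian rate is attainable uniformly near $f_0$ if and only if $f_0$ has no turning point.
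\end{remark}

\section{Consequences for the Original SCMS Algorithm}
\label{sec:original}

With the Gaussian kernel, the algorithm of \cite{ozertem} is the iteration \eqref{eq:G} with $g=\log\hf$ and $\alpha=h^2$; see \cite[Section 6]{qiao}. It satisfies \eqref{eq:constants} whenever $t\ge h^{1/2}$. For this kernel, the next result removes ridge regularity from \cite[Theorem 8]{qiao}.

\begin{corollary}\label{cor:original}
Theorems \ref{thm:generic}, \ref{thm:every} and \ref{thm:rate} remain true when ridges, margins, transversality and outputs are computed from $\log f$, $\log f_0$ and $\log\hf$. In particular, let $s=4$, let $K$ be Gaussian, choose $h$ by \eqref{eq:h}, and assume (A1) and $\cR(\log f)\ne\emptyset$.
\begin{enumerate}
\item[(a)] With $t=1/\log n$, $m=\lceil h^{-2}(\log n)^2\rceil$ and $N=n$, the pruned output of the original algorithm converges to $\cR(\log f)$ in Hausdorff distance almost surely.
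\item[(b)] Suppose $\cD$ is semialgebraic, $\log f$ is ridge-transversal and $\Lambda$ is large. With $t=h^{1/2}$ and suitable $N$ and $m$ polynomial in $n$, its plain output has Hausdorff error $O_{\mathbb P}(h^{\theta/2})$.
\end{enumerate}
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The stable ridge can be estimated by SCMS without ridge regularity. Compact ridges are recovered at the rate for second derivatives. Generic ridges are recovered at the rate for third derivatives, and turning points make that slower rate necessary.

Our results have limits. The powers of $t$ are not optimized, so for ridge-regular densities the explicit constants in \cite{qiao} are better than ours. The exponent $\theta$ comes from the degree of an auxiliary polynomial and is not computed. It affects the running time in Remark \ref{rem:tuning} but not the rate. We do not claim that the rate in Corollary \ref{cor:original}(b) is sharp, or that every run converges. For $k=1$, the logarithmic gap between \eqref{eq:upper} and Theorem \ref{thm:lower} remains open.

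\begin{thebibliography}{99}
\bibitem{arnal} C. Arnal, D. Cohen-Steiner and V. Divol (2023). Critical points of the distance function to a generic submanifold. arXiv:2312.13147.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\bibitem{chen} Y.-C. Chen, C. R. Genovese and L. Wasserman (2015). Asymptotic theory for density ridges. \emph{Ann. Statist.} 43, 1896--1928.
\bibitem{damon} J. Damon (1999). Properties of ridges and cores for two-dimensional images. \emph{J. Math. Imaging Vision} 10, 163--174.
\bibitem{vdd} L. van den Dries (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem{eberly} D. Eberly (1996). \emph{Ridges in Image and Data Analysis}. Kluwer.
\bibitem{genovese} C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2014). Nonparametric ridge estimation. \emph{Ann. Statist.} 42, 1511--1545.
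\bibitem{gine} E. Gin\'e and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 907--921.
\bibitem{ioffe} A. D. Ioffe (2007). A Sard theorem for tame set-valued mappings. \emph{J. Math. Anal. Appl.} 335, 882--901.
\bibitem{ioffesurvey} A. D. Ioffe (2015). Metric regularity. Theory and applications -- a survey. arXiv:1505.07920.
\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan (2017). How to escape saddle points efficiently. \emph{Proc. ICML}.
\bibitem{kurdyka} K. Kurdyka and A. Parusi\'nski (1994). $w_f$-stratification of subanalytic functions and the \L ojasiewicz inequality. \emph{C. R. Acad. Sci. Paris S\'er. I} 318, 129--133.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht (2016). Gradient descent only converges to minimizers. \emph{Proc. COLT}.
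\bibitem{miller} J. Miller (1998). \emph{Relative Critical Sets in $\R^n$ and Applications to Image Analysis}. Ph.D. thesis, University of North Carolina.
\bibitem{ozertem} U. Ozertem and D. Erdogmus (2011). Locally defined principal curves and surfaces. \emph{J. Mach. Learn. Res.} 12, 1249--1286.
\bibitem{qiao} W. Qiao (2026). Stable density ridges: consistency and convergence of subspace constrained mean shift. arXiv:2608.05112.
\bibitem{qiaopolonik} W. Qiao and W. Polonik (2025). Algorithms for ridge estimation with convergence guarantees. \emph{J. Mach. Learn. Res.} 26, 1--50.
\bibitem{qiaoyao} W. Qiao and Z. Yao (2026). Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.
\bibitem{tsybakov} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{zhang} Y. Zhang and Y.-C. Chen (2023). Linear convergence of the subspace constrained mean shift algorithm: from Euclidean to directional data. \emph{Inf. Inference} 12. arXiv:2104.14977.
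\end{thebibliography}

\appendix
\section{Closed Ridges vs.\ Ridges with Ends}
\label{app:examples}

\subsection{Example 1: Convex Planar Domains}

Let $d=2$ and $k=1$, let $\cD$ be convex, and let $f$ be ridge-regular. The eigengap on $\cD$ makes the range of $\Pi_f$ a continuous line field. Since $\cD$ is contractible, this field is spanned by a continuous unit vector field $e$. If $\cR(f)\ne\emptyset$, then by \cite[Lemma 1]{qiao} it contains a simple closed $C^2$ curve. Tangent vectors of the curve lie in the kernel of $J_f$, while $e^\top J_fe<0$, so $e$ is transverse to the curve. By the Poincar\'e--Hopf theorem, $e$ vanishes in the enclosed disc, which is absurd. Hence $\cR(f)=\emptyset$.

\subsection{Example 2: Turning Points That Persist under Perturbation}
\label{app:turning}

Write $x=(y,u,v,y')\in\R^{k-1}\times\R\times\R\times\R^{d-k-1}$, and for a parameter $b$ let
\[
P(x)=u-\tfrac12v^2-\tfrac12uv^2+\tfrac12u^2v+\tfrac b6uv^3+\tfrac12\|y\|^2-\|y'\|^2.
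\]
At the origin, $\nabla P=e_u$ and $\nabla^2P=\operatorname{diag}(I_{k-1},0,-1,-2I_{d-k-1})$, so $\eta_P=1$ and $\xi_P=0$. Let $V_0$ consist of the coordinate vectors for $(v,y')$. From \eqref{eq:J} and \eqref{eq:A},
\[
V_0^\top J_P(0)a=(-a_u,-2a_{y'}),\qquad A_P(0)=\operatorname{diag}(0,-2I_{d-k-1}).
\]
Thus $V_0^\top J_P(0)$ is onto, its kernel contains $e_v$, and $\gamma_P(0)=0$. The rightmost eigenvalue of $A_P(0)$ is simple, so $\gamma$ is smooth near $z_P(0)$.

The parameter $b$ does not affect $z_P(0)$. It enters $\partial_vz_P(0)$ only by adding $b$ to the entry $T_{uvv}$, and $\partial\gamma/\partial T_{uvv}=1$ by \eqref{eq:A}. We may therefore choose $b$ with $\partial_v\gamma_P(0)\ne0$. Then $\Psi_P=(V_0^\top\xi_P,\gamma_P)$, which takes values in $\R^{d-k+1}$, is a submersion at the origin.

If $g$ is $C^4$-close to $P$ near the origin, then $\Psi_g$ is $C^1$-close to $\Psi_P$. So $\Psi_g$ has a zero near the origin and is a submersion there. Its nearby zeros form a $(k-1)$-dimensional manifold, and each is a limit of points with $V_0^\top\xi_g=0$ and $\gamma_g>0$. Near the origin $V_0^\top\xi_g=0$ is equivalent to $\xi_g=0$, so all these zeros are turning points. Finally, some density satisfying (A1) equals a positive multiple of $1+P(x-x_0)$ near a given $x_0\in\Omega$. Every density close to it has a $(k-1)$-dimensional manifold of turning points.

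\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section \ref{sec:geometry}}

We use the following standard facts \citep{bcr,vdd}.
\begin{enumerate}
\item[(S1)] A set defined by a first-order formula from semialgebraic sets is semialgebraic.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S3)] A semialgebraic map on an open set is $C^1$ outside a semialgebraic subset of lower dimension.
\item[(S4)] A nonempty semialgebraic set $\Sigma$ satisfies $\dim(\overline\Sigma\setminus\Sigma)<\dim\Sigma$. If $\Sigma$ has empty interior, it lies in the zero set of a nonzero polynomial.
\item[(S5)] A semialgebraic function on $(0,t_1)$ has a limit in $[-\infty,\infty]$ at $0$.
\end{enumerate}
When $\cD$ is semialgebraic, (S1) shows that the families $(\cS_t)_{t>0}$ and $(\cN_t)_{t>0}$ and the sets $\cS$ and $\cN_0$ are semialgebraic. For small $t$, $\cS_t$ is a nonempty proper closed set, so $\cN_t\ne\emptyset$.

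\begin{myproof}[of Lemma \ref{lem:modulus}]
For each $\epsilon>0$, the bounded set $\cR(g)$ contains a finite $\epsilon$-net, and this net lies in $\cR^t(g)$ for small $t$. Hence $\omega_g(t)\to0$. If $\cR(g)$ is compact, the continuous positive function $\sigma_g$ is bounded away from zero on it, so $\cR(g)=\cR^t(g)$ for small $t$. Conversely, $\omega_g(t)=0$ implies that $\cR(g)$ equals the compact set $\cR^t(g)$.
\end{myproof}

\begin{lemma}\label{lem:uniform}
If $f_0$ is ridge-transversal, there is $\kappa\in(0,1)$ such that $B_{2\kappa}(x)\subset\cU$ for all $x\in\cD$, and
\[
\|Dz_g(y)^\top\nu\|\ge2\kappa
\]
whenever $\|g-f_0\|_4\le\kappa$, $0<t\le\kappa$, $y\in\cU$, $(z,\nu)\in\cN_t$ and $\|z-z_g(y)\|\le\kappa$.
\end{lemma}

\begin{myproof}[of Lemma \ref{lem:uniform}]
Otherwise there are counterexamples $(g_i,t_i,y_i,z_i,\nu_i)$ for a sequence $\kappa_i\to0$. The first component of $z_i$ lies in $\cD$, so along a subsequence $y_i\to x\in\cD$ and $\nu_i\to\nu$. Then $z_i\to z_{f_0}(x)$, whence $(z_{f_0}(x),\nu)\in\cN_0$. Also $Dz_{g_i}(y_i)\to Dz_{f_0}(x)$, whence $Dz_{f_0}(x)^\top\nu=0$. This contradicts transversality.
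\end{myproof}

\begin{lemma}\label{lem:orthogonal}
Suppose $\cD$ is semialgebraic. If $u\mapsto(z(u),\nu(u))\in\cN_0$ is a semialgebraic $C^1$ curve on an open interval, then $\langle\nu(u),z'(u)\rangle=0$ for all $u$.
\end{lemma}

\begin{myproof}[of Lemma \ref{lem:orthogonal}]
For each $u$, the distance from $(z(u),\nu(u))$ to $\cN_t$ has lower limit zero as $t\downarrow0$, so by (S5) it tends to zero. By (S2), choose $(z(u,t),\nu(u,t))\in\cN_t$ semialgebraically so as to realize this distance within $t$. For each $u$ these pairs converge to $(z(u),\nu(u))$.

By (S3) and (S4), the selection is $C^1$ outside a set whose closure meets $\{t=0\}$ in finitely many points. By continuity of $\langle\nu,z'\rangle$, it suffices to prove the claim for a dense set of $u$ in each open interval $I$ such that the selection is $C^1$ on some rectangle $I\times(0,t_1)$.

Fix $(u,t)$ in the rectangle. The curve $z(\cdot,t)$ lies in $\cS_t$, so for some $b>0$ the function $u'\mapsto\|z(u',t)-z(u,t)-b\nu(u,t)\|^2$ is minimal at $u'=u$. Differentiating gives
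\begin{equation}\label{eq:orth}
\langle\nu(u,t),\partial_uz(u,t)\rangle=0.
\end{equation}

Let $\phi(u,t)$ be a coordinate of $z(u,t)-z(u)$. For integers $l>1/t_1$, let $F_l$ be the set of $u\in I$ with $|\partial_u\phi(u,t)|\ge1/l$ for all $t<1/l$. This set is closed in $I$. If it contained an interval $[u_1,u_2]$ with $u_1<u_2$, the mean value theorem would give $|\phi(u_2,t)-\phi(u_1,t)|\ge(u_2-u_1)/l$ for all small $t$, although both terms tend to zero. So $F_l$ is nowhere dense.

By Baire's theorem, a dense set of $u$ avoids every $F_l$ for every coordinate. For such $u$, the limit of $\partial_u\phi(u,t)$, which exists by (S5), must be zero. Thus $\partial_uz(u,t)\to z'(u)$, and the claim follows from \eqref{eq:orth}.
\end{myproof}

\begin{myproof}[of Theorem \ref{thm:generic}]
\emph{Openness.} Let $f_0$ be ridge-transversal, $\|g-f_0\|_4\le\kappa$ and $(z_g(x),\nu)\in\cN_0$. Applying Lemma \ref{lem:uniform} to approximating pairs gives $\|Dz_g(x)^\top\nu\|\ge2\kappa$. So $g$ is ridge-transversal.

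\emph{Polynomials.} Fix a polynomial $P$. Let $\mathcal Q$ be the set of polynomials $q$ of degree at most three for which $P+q$ is not ridge-transversal. It is semialgebraic, and we claim that it has empty interior. If not, (S2) and (S3) give a semialgebraic $C^1$ map $q\mapsto(x(q),\nu(q))$ on an open ball, with
\[
\big(z_{P+q}(x(q)),\nu(q)\big)\in\cN_0,\qquad Dz_{P+q}(x(q))^\top\nu(q)=0.
\]
Fix $q$ in the ball and write $x=x(q)$, $\nu=\nu(q)$. Apply Lemma \ref{lem:orthogonal} along the line $q+u\dot q$, at $u=0$. With $\dot x$ the derivative of $x(q+u\dot q)$, we get
\[
0=\big\langle\nu,Dz_{P+q}(x)\dot x\big\rangle+\big\langle\nu,\big(0,\nabla\dot q(x),\nabla^2\dot q(x),\nabla^3\dot q(x)\big)\big\rangle.
\]
The first term vanishes. In the second, the three derivatives of $\dot q$ at $x$ are arbitrary, so $\nu=(\nu_x,0,0,0)$. The first component of $z_{P+q}$ is the identity, so $\nu_x=Dz_{P+q}(x)^\top\nu=0$. This contradicts $\|\nu\|=1$.

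\emph{Density.} Let $f$ satisfy (A1). Take a smooth $\chi$ with compact support in $\{f>0\}$ that equals one near $\cD$. Take also a smooth probability density $\psi$ with compact support in the nonempty open set $\{f>0\}\setminus\cD$. By Weierstrass approximation and the previous step, there are ridge-transversal polynomials $P_i$ converging to $f$ in $C^s$ on a ball containing the support of $\chi$. For large $i$,
\[
f_i=f+\chi(P_i-f)-\psi\int\chi(P_i-f)
\]
is a density satisfying (A1). It equals $P_i$ near $\cD$, so it is ridge-transversal, and $f_i\to f$ in $C^s(\R^d)$.
\end{myproof}

\begin{myproof}[of Theorem \ref{thm:error}]
\emph{Step 1: a \L ojasiewicz bound for jets.} For small $t$ and large $b$ let
\[
\Theta(t,b)=\sup\{\dist(z,\cS_t):\ z\in\cS,\ \|z\|\le b\}.
\]
As in Lemma \ref{lem:modulus}, $\Theta(t,b)\to0$ as $t\downarrow0$. By (S1) and (S4), $F(t,b,\Theta(t,b))=0$ for a nonzero polynomial $F$. Let $1/\theta$ be its degree.

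For all but finitely many $b$, the polynomial $F(\cdot,b,\cdot)$ is nonzero, so $F(t,b,y)=t^l\{F_0(y)+tF_1(t,y)\}$ with $F_0\not\equiv0$. Then $|F_0(\Theta(t,b))|\le Ct$ for small $t$, while $|y|^{1/\theta}\le C|F_0(y)|$ for small $y$. Hence $\Theta(t,b)\le C_bt^\theta$ for small $t$. Since $\Theta$ is nondecreasing in $b$, this holds for every $b$. Consequently, for $z$ in a fixed bounded set and small $t$,
\begin{equation}\label{eq:loj}
\dist(z,\cS_t)\le\dist(z,\cS)+Ct^\theta.
\end{equation}

\emph{Step 2: descent.} Take $\kappa$ from Lemma \ref{lem:uniform}. By \eqref{eq:loj}, we can choose $\varsigma\le\kappa$ so that the hypotheses imply $\dist(z_g(x),\cS_t)\le\kappa^2$. Let $y$ minimize
\[
\phi(y)=\dist(z_g(y),\cS_t)+\kappa\|y-x\|
\]
over $B_{2\kappa}(x)$. Since $\phi(y)\le\phi(x)\le\kappa^2$, we have $\|y-x\|\le\phi(x)/\kappa\le\kappa$, so $y$ is an interior point.

Suppose $z_g(y)\notin\cS_t$. Let $z$ be a nearest point of $\cS_t$, and let $\nu$ be the unit vector in the direction of $z_g(y)-z$. Then $(z,\nu)\in\cN_t$ and $\|z-z_g(y)\|\le\kappa^2$. The function $y'\mapsto\|z_g(y')-z\|$ majorizes $\dist(z_g(y'),\cS_t)$, with equality at $y$. Its gradient at $y$ is $Dz_g(y)^\top\nu$, which has norm at least $2\kappa$. A small step against this gradient lowers $\phi$, a contradiction.

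So $y\in\cR^t(g)$ and $\|y-x\|\le\dist(z_g(x),\cS_t)/\kappa$. With \eqref{eq:loj} this proves \eqref{eq:error}, and letting $t\downarrow0$ gives \eqref{eq:error0}. Finally, $x\in\cR(g')$ implies $\dist(z_g(x),\cS)\le C\|g-g'\|_3$. The last claim follows by symmetry.
\end{myproof}

\subsection{Proofs for Section \ref{sec:algorithm}}

All jets here lie in a bounded set determined by $L$ and $\cD$. We take $t$ small enough to absorb constants into its powers, and we use $\alpha\sum_{j\ge0}\rho^j=4/t$.

The first two derivatives of $\Pi$ with respect to $H$ are bounded by $C/\eta$ and $C/\eta^2$, as one sees by differentiating the resolvent integral along the vertical line through the middle of the gap. Let $\eta(z)\ge t/2$ and $\|z'-z\|\le t/8$. By Weyl's inequality, $\eta\ge t/4$ on the segment joining $z$ and $z'$. Therefore
\begin{equation}\label{eq:perturb}
\begin{gathered}
\|\Pi(z')-\Pi(z)\|+\|\xi(z')-\xi(z)\|\le Ct^{-1}\big(\|w'-w\|+\|H'-H\|\big),\\
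\|J(z)\|\le Ct^{-1},\qquad\|J(z')-J(z)\|\le Ct^{-2}\|z'-z\|,\qquad\|J(z)-\Pi(z)J(z)\|\le Ct^{-1}\|\xi(z)\|,
\end{gathered}
\end{equation}
where the last bound is read off from \eqref{eq:J}. Since $\alpha\le t^4$, every complex $\mu$ with $|\mu|\le C/t$ satisfies
\begin{equation}\label{eq:modulus}
1+\alpha\re\mu\le|1+\alpha\mu|\le1+\alpha\re\mu+\tfrac12\alpha^2|\mu|^2\le1+\alpha\re\mu+C\alpha t^2.
\end{equation}

\begin{lemma}\label{lem:schur}
\begin{enumerate}
\item[(a)] Let $W$ be a real matrix of order $d'\le d$ with $\|W\|\le C/t$. There is a complex matrix $Q$ with $\|y\|\le\|Qy\|\le t^{-3(d'-1)}\|y\|$ for all $y$, such that $QWQ^{-1}=\Delta+E$. Here $\Delta$ is diagonal with entries in decreasing order of real part, $E$ is strictly upper triangular, and $\|E\|\le Ct^2$.
\item[(b)] Let $\sigma(z)\ge t/2$, and let $Q$ be the matrix from (a) for $A=A(z)$. Then
\[
\|Q\|\le t^6/\tau,\qquad\|Q(I+\alpha A)Q^{-1}\|\le1-\alpha t/3,\qquad\|A^{-1}\|\le\alpha\sum_{j\ge0}\|(I+\alpha A)^j\|\le3t^5/\tau.
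\]
\item[(c)] If $\sigma(z)\ge t/2$ and $\|z'-z\|\le\tau/t$, then $\sigma(z')\ge\sigma(z)-t/8$.
\end{enumerate}
\end{lemma}

\begin{myproof}[of Lemma \ref{lem:schur}]
Part (a): Take an ordered Schur form $U^*WU$ and put $Q=\operatorname{diag}(1,t^{-3},\dots,t^{-3(d'-1)})U^*$. This multiplies the $(i,l)$ entry of the Schur form by $t^{3(l-i)}$, which is at most $t^3$ above the diagonal.

Part (b): The first bound holds because $d-k\le d-1$. By \eqref{eq:modulus}, $\|I+\alpha\Delta+\alpha E\|\le1-\alpha t/2+C\alpha t^2$, which gives the second. The third follows from the first two and $A^{-1}=-\alpha\sum_j(I+\alpha A)^j$.

Part (c): The eigengap and the distance to $\Omega^c$ change by at most $2\tau/t$. Write $\Pi'=\Pi(z')$ and use the orthonormal basis $V'=\Pi'V(V^\top\Pi'V)^{-1/2}$ of its range, for which $\|V'-V\|\le C\|\Pi'-\Pi(z)\|$. By \eqref{eq:perturb}, $A'=V'^\top J(z')V'$ satisfies $\|A'-A\|\le C\tau/t^3$. Hence $\|QA'Q^{-1}-\Delta\|\le Ct^2$. By the Bauer--Fike theorem, each eigenvalue of $A'$ is within $Ct^2$ of an eigenvalue of $A$. So $\gamma(z')\ge\gamma(z)-t/8$.
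\end{myproof}

\begin{myproof}[of Lemma \ref{lem:local}]
On $B_\tau(x_0)\subset\Omega$ we have $\|z_g(x)-z_g(x_0)\|\le C\tau$, so the claimed margin holds throughout this ball by Lemma \ref{lem:schur}(c). Let $V$, $A$ and $Q$ belong to the jet at $x_0$, and put $y(x)=V^\top\xi_g(x)$. On the ball,
\[
\|\xi_g(x)-Vy(x)\|=\|(\Pi_g(x)-\Pi_g(x_0))\xi_g(x)\|\le C\tau t^{-1}\|\xi_g(x)\|,
\]
and in particular $\|\xi_g(x)\|\le2\|y(x)\|$.

If $x$ and $G(x)$ both lie in the ball, integrating $J_g$ between them and using \eqref{eq:perturb} gives
\[
y(G(x))=(I+\alpha A)y(x)+\alpha e,\qquad\|e\|\le C\tau t^{-2}\|y(x)\|.
\]
By Lemma \ref{lem:schur}(b), $\|Qy(G(x))\|\le(1-\alpha t/3+C\alpha t^4)\|Qy(x)\|\le\rho\|Qy(x)\|$. As long as $x_0,\dots,x_j$ lie in the ball, we therefore have $\|\xi_g(x_i)\|\le2t^6\tau^{-1}\rho^i\|\xi_g(x_0)\|$ for $i\le j$, and
\[
\|x_{j+1}-x_0\|\le\alpha\sum_{i\le j}\|\xi_g(x_i)\|\le8t^5\tau^{-1}\|\xi_g(x_0)\|\le\tau.
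\]
By induction the run stays in the ball. It converges to a zero $\Phi(x_0)$ of $\xi_g$ with positive margin, and summing the remaining steps gives $\|x_j-\Phi(x_0)\|\le8t^5\tau^{-1}\rho^j\|\xi_g(x_0)\|$.
\end{myproof}

\begin{myproof}[of Proposition \ref{prop:cover}]
Fix $x_*\in\cR^{2t}(g)$ and let $r=\tau^3$. Every $x\in B_r(x_*)$ has $\sigma_g(x)\ge2t-t/8$ and $\|\xi_g(x)\|\le Cr/t$. By Lemma \ref{lem:local}, the iterates $x_j=G^j(x)$ have margin at least $t$, and
\begin{equation}\label{eq:orbit}
\max\big\{\|\xi_g(x_j)\|,\|x_j-\Phi(x)\|\big\}\le t^2\tau^2\rho^j,\qquad\|x_j-x_*\|\le\tau^2.
\end{equation}
In particular, the run is accepted and survives pruning.

\emph{Step 1: $\Phi$ is $\tau^{-1}$-Lipschitz on $B_r(x_*)$.} Let $J$, $V$ and $A$ belong to the jet at $\Phi(x)$. Since $J=VV^\top J$,
\[
(I+\alpha J)^j=I+\alpha V\sum_{i<j}(I+\alpha A)^iV^\top J.
\]
By Lemma \ref{lem:schur}(b), all these powers have norm at most $\Gamma=t^3/\tau$. The matrix $DG^j(x)$ is the ordered product of the factors $I+\alpha J+\alpha E_i$, $i<j$, where $E_i=J_g(x_i)-J$. By \eqref{eq:perturb} and \eqref{eq:orbit}, $\alpha\sum_i\|E_i\|\le C\tau^2/t$. Expanding the product gives
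\[
\|DG^j(x)\|\le\Gamma\prod_i(1+\Gamma\alpha\|E_i\|)\le\Gamma e^{C\tau}\le\tau^{-1}.
\]
The ball is convex, so each $G^j$ is $\tau^{-1}$-Lipschitz on it, and so is the limit $\Phi$.

\emph{Step 2: each slice contains a point that is mapped to $x_*$.} Now let $V$ and $A$ belong to the jet at $x_*$, and let $P=I-VV^\top$. Since $P\xi_g(x_j)=(\Pi_g(x_j)-\Pi_g(x_*))\xi_g(x_j)$, the bounds \eqref{eq:orbit} give
\[
\|P(\Phi(x)-x)\|\le Ct^{-1}\tau^2\cdot\alpha\sum_j\|\xi_g(x_j)\|\le C\tau^4\le r/4.
\]
Fix $a_\perp\in\ker P$ with $\|a_\perp\|\le r/4$. For $a$ in the range of $P$, write $x(a)=x_*+a_\perp+a$. The continuous map $a\mapsto-P\{\Phi(x(a))-x(a)\}$ sends the ball $\{\|a\|\le r/4\}$ into itself, so it has a fixed point $a$ by Brouwer's theorem.

At this point $P\{\Phi(x(a))-x_*\}=0$, that is, $\Phi(x(a))=x_*+Vb$ with $\|b\|\le\tau^2$. Taylor expansion of $0=V^\top\xi_g(x_*+Vb)$ gives $\|Ab\|\le Ct^{-2}\|b\|^2$. By Lemma \ref{lem:schur}(b), $\|b\|\le C\tau\|b\|$. So $b=0$ and $\Phi(x(a))=x_*$.

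\emph{Step 3: volume.} If $a'$ is in the range of $P$ and $\|a'-a\|\le\delta r/4$, then $x(a')\in B_r(x_*)$ and, by Step 1, $\|\Phi(x(a'))-x_*\|\le\delta$. Integrating over $a_\perp$, we see that the closed set $\{x\in B_r(x_*):\|\Phi(x)-x_*\|\le\delta\}$ has volume at least $r^d\delta^k/C$. A uniform starting point falls in it with probability at least $\tau^{4d}\delta^k$, and then yields a point of $\cX_m^+(g)$ within $\delta+\rho^m$ of $x_*$. A maximal $\delta$-separated subset of $\cR^{2t}(g)$ has at most $C\delta^{-d}$ points, and a union bound over them completes the proof.
\end{myproof}

\begin{myproof}[of Proposition \ref{prop:avoid}]
Let $F$ be the set of starting points whose run is accepted and has $\gamma_g(x_m)\le-t$. We must show that a uniform point lies in $F$ with probability at most $\exp(t^{-3})\rho^m$. Put $r=\tau^2$, and let $m_0$ be the least integer with $\rho^{m_0}\le t^2r/4$. Then
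\begin{equation}\label{eq:m0}
\rho^{-m_0}\le8t^{-2}r^{-1},\qquad\alpha m_0\le Ct^{-1}\log(1/t).
\end{equation}
If $m<m_0$, the claimed bound exceeds one, so assume $m\ge m_0$.

\emph{Step 1: localization.} Let $\cD_t=\{x:\dist(x,\Omega^c)\ge t,\ \eta_g(x)\ge t\}$. By \eqref{eq:accept}, a run from $F$ satisfies $\|x_j-x_m\|\le4\rho^{m_0}/t^2\le r$ for $m_0\le j\le m$, and its last point lies in
\[
Z=\{x\in\cD_t:\ \|\xi_g(x)\|\le r,\ \gamma_g(x)\le-t\}.
\]
Cover $Z$ by at most $Cr^{-d}$ balls $B_r(y)$ with $y\in Z$. Let $F_y$ be the set of points whose iterates of orders $0,\dots,m-m_0$ all lie in $B_{2r}(y)$. Then $G^{m_0}(F)\subset\bigcup_yF_y$.

\emph{Step 2: each $F_y$ is thin.} Let $W=\Pi_g(y)J_g(y)$. By \eqref{eq:perturb}, $\|J_g-W\|\le Cr/t^2$ on $B_{2r}(y)$. The spectrum of $W$ contains that of $A_g(y)$, so some eigenvalue has real part at least $t$. At most $d-1$ real parts lie in $(t/2,t)$, so some subinterval $(a,a+t/(2d))$ contains none.

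Take $Q$ and $\Delta$ from Lemma \ref{lem:schur}(a) for $W$, so that $\|Q\|\le t^3/\tau$. Split vectors as $\zeta=(\zeta^+,\zeta^-)$, where $\zeta^+$ collects the coordinates whose eigenvalues have real part greater than $a$. For $x,x'\in F_y$, the vectors $\zeta_j=Q\{G^j(x)-G^j(x')\}$ satisfy
\[
\zeta_{j+1}=(I+\alpha\Delta+\alpha E_j)\zeta_j,\qquad\|E_j\|\le Ct^2,\qquad j<m-m_0.
\]
If $\|\zeta_j^-\|\le\|\zeta_j^+\|$, then by \eqref{eq:modulus},
\[
\|\zeta_{j+1}^+\|\ge\Big(1+\alpha a+\frac{\alpha t}{2d}-C\alpha t^2\Big)\|\zeta_j^+\|,\qquad\|\zeta_{j+1}^-\|\le(1+\alpha a+C\alpha t^2)\|\zeta_j^+\|.
\]
So the inequality $\|\zeta_j^-\|\le\|\zeta_j^+\|$ persists, and $\|\zeta_j^+\|$ grows at each step by a factor of at least $1+\alpha t/2\ge1/\rho$.

Because $QWQ^{-1}$ is upper triangular, $Q^{-1}\{\zeta^-=0\}$ is the sum of the generalized eigenspaces of $W$ with real part greater than $a$. This space is invariant under complex conjugation, so it contains a real unit vector $e$. If $x-x'$ is parallel to $e$, then $\zeta_0^-=0$, and
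\[
\|x-x'\|\le\|\zeta_0\|\le\rho^{m-m_0}\|\zeta_{m-m_0}\|\le4r\tau^{-1}\rho^{m-m_0}.
\]
By Fubini's theorem, $F_y$ has volume at most $Cr^d\tau^{-1}\rho^{m-m_0}$. Hence $G^{m_0}(F)$ has volume at most $C\tau^{-1}\rho^{m-m_0}$.

\emph{Step 3: pulling back.} The field $\xi_g$ is $(C/t)$-Lipschitz on $\cD_t$. For points closer than a small multiple of $t$ this follows from \eqref{eq:perturb}, and for other pairs it follows from $\|\xi_g\|\le C$. So $\|G(x)-G(x')\|\ge(1-C\alpha/t)\|x-x'\|$ on $\cD_t$. Runs from $F$ stay in $\cD_t$, so $G^{m_0}$ is injective on $F$ and its inverse has Lipschitz constant at most $\exp(C\alpha m_0/t)$. By \eqref{eq:m0}, the volume of $F$ is at most $\exp\{Ct^{-2}\log(1/t)\}\rho^m$. For small $t$ this is at most $\exp(t^{-3})\rho^m$ times the volume of $\cD$.
\end{myproof}

\subsection{Proofs for Section \ref{sec:statistics}}

\begin{myproof}[of Lemma \ref{lem:kde}]
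Let $|a|\le\ell$ with $2\le\ell\le4$. Expanding $D^af$ with a remainder of order $s-\ell$ and using (B1) bounds the bias of $D^a\hf$ by $Ch^{s-\ell}$. Next, $D^a\hf(x)$ is an average of independent terms bounded by $Ch^{-d-|a|}$, with variance at most $Ch^{-d-2|a|}$. Since $nh^d\ge\log n$, Bernstein's inequality and a union bound give deviations of at most $C\{\log n/(nh^{d+2|a|})\}^{1/2}$ on an $n^{-2}$-net of $\cU$, with the stated probability. The function $D^a\hf$ and its mean have Lipschitz constants at most $Ch^{-d-5}\le Cn$, so the bound extends to $\cU$.
\end{myproof}

\begin{myproof}[of Theorem \ref{thm:every}]
Condition on a sample in the event of Lemma \ref{lem:kde}, and write $g=\hf$. The norms $\|f\|_4$ and $\|g\|_4$ are bounded by a constant $L$, so Section \ref{sec:algorithm} applies to both functions. By hypothesis, $\rho^m+\|g-f\|_3\le\tau^3$.

Let $x\in\cX_m^+(g)$. Then $\sigma_g(x)\ge t$, so $\sigma_f(x)\ge t/2$ by Lemma \ref{lem:schur}(c). By \eqref{eq:accept} and \eqref{eq:perturb},
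\[
\|\xi_f(x)\|\le t^{-1}(\rho^m+C\|g-f\|_2)\le\tau^2.
\]
Lemma \ref{lem:local} for $f$ gives $\dist(x,\cR(f))\le(\rho^m+\|g-f\|_2)/\tau$.

Conversely, let $x\in\cR^{3t}(f)$. Then $\sigma_g(x)\ge3t-t/8$ and $\|\xi_g(x)\|\le C\|g-f\|_2/t\le\tau^2$. Lemma \ref{lem:local} for $g$ gives a point of $\cR^{2t}(g)$ within $\|g-f\|_2/\tau$ of $x$. By \eqref{eq:N} and $\delta\ge1/n$, the conclusion of Proposition \ref{prop:cover} fails with probability at most $n^{-c}/3$. When it holds,
\[
d\big(\cR(f)\,|\,\cX_m^+(g)\big)\le\omega_f(3t)+\|g-f\|_2/\tau+\rho^m+2\delta.
\]
Since $\|g-f\|_2\le Cr_2(n)$, the two estimates give \eqref{eq:total}.
\end{myproof}

\begin{myproof}[of Corollary \ref{cor:every}]
Part (a): Take $\delta=n^{-1/(2k)}$. Here $1/\tau$ is a power of $\log n$, while $\rho^m\le n^{-1/4}$ and $r_2(n)\le r_3(n)$ decay polynomially. So Theorem \ref{thm:every} applies for large $n$, and its bound tends to zero by Lemma \ref{lem:modulus}. Take $c=2$ and apply the Borel--Cantelli lemma.

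Part (b): By Lemma \ref{lem:modulus}, $\omega_f(3t)=0$ for small $t$. Take $\delta=r_2(n)$ and the least $m$ with $\rho^m\le r_2(n)$.

If $f$ is ridge-regular, then $\eta_f>0$ on $\cD$ and $\gamma_f>0$ at every zero of $\xi_f$ in $\cD$. By compactness, there is $\kappa'>0$ such that $\gamma(z)\ge\kappa'$ whenever $\dist(z,z_f(\cD))\le\kappa'$ and $\|\xi(z)\|\le\kappa'$. On the event of Lemma \ref{lem:kde} and for large $n$, this applies to $z_{\hf}(x)$ for all $x\in\cX_m(\hf)$. So pruning removes nothing if $t\le\kappa'$.
\end{myproof}

\begin{myproof}[of Theorem \ref{thm:rate}]
Condition on a sample in the event of Lemma \ref{lem:kde}, and write $g=\hf$ and $K_h=h^{-d}K(\cdot/h)$. We have
\[
\|g-f_0\|_4\le C\Lambda^{-1/2}+\|K\|_{L^1}\,\varepsilon+\|K_h*f_0-f_0\|_4.
\]
The last term tends to zero, because the derivatives of $f_0$ are bounded and locally uniformly continuous. For large $\Lambda$, small $\varepsilon$ and large $n$, Theorem \ref{thm:error} thus applies to both $f$ and $g$. By \eqref{eq:N} and \eqref{eq:m}, the conclusions of Propositions \ref{prop:cover} and \ref{prop:avoid} each fail with probability at most $n^{-c}/3$, and we assume that both hold. Also $\rho^m\le\exp(-t^{-3})\le t^2$.

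Let $x\in\cX_m(g)$. Then $x\in\Omega$, $\eta_g(x)>0$, $\|\xi_g(x)\|\le t$ and $\gamma_g(x)>-t$. By \eqref{eq:distS}, $\dist(z_g(x),\cS)\le Ct$, and so
\begin{equation}\label{eq:one}
\dist(z_f(x),\cS)\le C\{t+r_3(n)\}.
\end{equation}
By \eqref{eq:error0} for $f$, we get $\dist(x,\cR(f))\le C\{t+r_3(n)\}$.

Conversely, let $x\in\cR(f)$. Then $z_f(x)\in\cS$, and so
\begin{equation}\label{eq:two}
\dist(z_g(x),\cS)\le Cr_3(n).
\end{equation}
By \eqref{eq:error} for $g$, we get $\dist(x,\cR^{2t}(g))\le C\{r_3(n)+t^\theta\}$. Proposition \ref{prop:cover} and the inclusion $\cX_m^+(g)\subset\cX_m(g)$ now give \eqref{eq:rate}.

For the last claim, continuity shows that $\eta$ and $\gamma$ are bounded away from zero on a neighborhood $\mathcal W$ of the compact set $z_{f_0}(\overline{\cR(f_0)})$. By Theorem \ref{thm:error} and the bound following \eqref{eq:one}, every $x\in\cR(f)\cup\cX_m(g)$ lies within $C\{\varepsilon+t+r_3(n)\}$ of $\cR(f_0)$. For small $\varepsilon$ and $t_0$ and large $n$, both $z_f(x)$ and $z_g(x)$ therefore lie in $\mathcal W$. Using \eqref{eq:perturb} with a fixed eigengap, we obtain $\|\xi_f(x)-\xi_g(x)\|\le Cr_2(n)$. Since $\gamma>0$ on $\mathcal W$, \eqref{eq:distS} gives \eqref{eq:one} and \eqref{eq:two} with $r_2(n)$ in place of $r_3(n)$. The rest of the argument is unchanged.
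\end{myproof}

\begin{myproof}[of Theorem \ref{thm:lower}]
\emph{Step 1: a one-sided eigenvalue bound.} Let $x$ be a turning point and $A=A_{f_0}(x)$. We claim that for some $M<\infty$,
\begin{equation}\label{eq:calm}
A+E\text{ has an eigenvalue with real part at least }-M\|E\|\quad\text{whenever }\|E\|\le1/M.
\end{equation}
Indeed, $A$ has an eigenvalue $\mu$ with $\re\mu=0$, say of algebraic multiplicity $l$. For small $E$, the sum of the $l$ eigenvalues of $A+E$ near $\mu$ is $\frac1{2\pi i}\oint\zeta\operatorname{tr}(\zeta I-A-E)^{-1}d\zeta$, taken over a small fixed circle around $\mu$. This is analytic in $E$, so it equals $l\mu+O(\|E\|)$, and \eqref{eq:calm} follows.

\emph{Step 2: removing a piece of the ridge.} Write $z_{f_0}(x)=(x,w,H,T)$. Here $w\ne0$, and $\Pi w=0$ by continuity. Define a symmetric trilinear form $T_x$ by
\[
T_x[e_i,e_l,e_l]=(\lambda_l-\lambda_i)\langle w,e_i\rangle/\|w\|^2,\qquad i\le k<l,
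\]
with all entries not obtained from these by symmetry equal to zero. By \eqref{eq:A}, adding $uT_x$ to $T$ turns $A$ into $A+uI$.

Let $\chi$ be a smooth even function supported in $B_1(0)$ and equal to one near $0$, and put $\phi_x(y)=\chi(y)T_x[y,y,y]/6$. For $\beta,b\in(0,1)$ let
\[
f_x(y)=f_0(y)+\beta b^s\phi_x\Big(\frac{y-x}{b}\Big),\qquad u=\beta b^{s-3}.
\]
Since $\phi_x$ is odd, $f_x$ integrates to one. For small $\beta$ and $b$, we have $f_x\in\cB(f_0,\varepsilon)$, and the Kullback--Leibler divergence between the laws of the samples satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(f_x^{\otimes n},f_0^{\otimes n})\le n\int_{B_b(x)}\frac{(f_x-f_0)^2}{f_0}\le C\beta^2nb^{2s+d}.
\end{equation}

The jet of $f_x$ at $x$ is $(x,w,H,T+uT_x)$, and $\|f_x\|_4\le C$. For $y$ near $x$, in a suitable orthonormal basis, we therefore have $A_{f_x}(y)=A+uI+E$ with $\|E\|\le C\|y-x\|$. By \eqref{eq:calm}, $\gamma_{f_x}(y)\le-u+CM\|y-x\|$. Hence there is $c_2>0$ such that, for small $b$,
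\begin{equation}\label{eq:hole}
\dist(x,\cR(f_x))\ge c_2u,\qquad\text{whereas}\qquad\dist(x,\cR(f_0))=0.
\end{equation}

\emph{Step 3: one turning point.} Take $b=n^{-1/(2s+d)}$, and fix $\beta$ so small that \eqref{eq:KL} is at most $1/2$. By Pinsker's inequality, every test between $f_0$ and $f_x$ errs with probability at least $1/4$ under one of them \cite[Chapter 2]{tsybakov}. By \eqref{eq:hole}, an estimate with Hausdorff error below $c_2u/2$ identifies the density. This proves the first claim.

\emph{Step 4: an arc of turning points.} On a compact arc of turning points, $\eta_{f_0}$ and $\|\nabla f_0\|$ are bounded away from zero. For each integer $M$, the points of the arc that satisfy \eqref{eq:calm} form a closed set, and these sets cover the arc. By Baire's theorem, one $M$ works on a subarc. All constants in Step 2 are uniform there.

Take $b=(\log n/n)^{1/(2s+d)}$. The subarc is connected and has positive diameter, so it contains $M_n\ge1/(Cb)$ points at mutual distances greater than $2b$. If $x\ne x'$ are two of them, then $f_{x'}=f_0$ near $x$, so $x\in\overline{\cR(f_{x'})}$. By \eqref{eq:hole}, $d_H(\cR(f_x),\cR(f_{x'}))\ge c_2u$. For small fixed $\beta$ and large $n$, the bound \eqref{eq:KL} equals $C\beta^2\log n\le\frac14\log M_n$. By Fano's inequality \cite[Chapter 2]{tsybakov}, every test among these $M_n$ densities has maximal error probability at least $3/4-\log2/\log M_n\ge1/4$. We conclude as in Step 3.
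\end{myproof}

\subsection{Proofs for Section \ref{sec:original}}

\begin{myproof}[of Corollary \ref{cor:original}]
For functions that are bounded away from zero on $\cU$ and bounded in $\|\cdot\|_4$, the chain rule gives $\|\log g-\log g'\|_\ell\le C\|g-g'\|_\ell$ for $\ell\le4$. On the event of Lemma \ref{lem:kde}, this applies to $f_0$, $f$ and $\hf$ for small $\varepsilon$ and large $n$. The proofs of Theorems \ref{thm:every} and \ref{thm:rate} use only such norm bounds, together with results that hold for arbitrary $C^4$ functions, so they carry over. The same is true of openness in Theorem \ref{thm:generic}. For density, approximate $\log f$ by ridge-transversal polynomials $P_i$ near the support of $\chi$, and use $e^{P_i}$ in place of $P_i$ in the definition of $f_i$.

In (a), $\alpha=h^2\le t^4$ for large $n$ and $\rho^m\le n^{-1/4}$, so the proof of Corollary \ref{cor:every}(a) applies. In (b), $\alpha=t^4$ and $r_3(n)\asymp h$, so \eqref{eq:rate} with $\delta=h$ gives the claim.
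\end{myproof}

\end{document}
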